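# Typical and Irrational Costs in the Fully Integer Gomory Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gomory's fully integer algorithm, with the first negative row as source row, when the constraints are fixed and the costs vary. For each $d\ge2$ we construct one solvable system, with coefficients in $\{-1,0,1,2\}$, and $d$ linear forms whose weighted sum is minimized. For positive weights $c_1,\dots,c_d$, the algorithm is finite if and only if all ratios $c_i/c_j$ are rational. For all relatively prime integer weights it makes more than $2^{c_1+\dots+c_d}$ iterations. For $d=2$ the system has 14 variables. In contrast, if the positive costs of all the variables vary independently, then on any solvable system the algorithm is finite for a dense open set of costs.

**1.** Gomory's fully integer algorithm ⁽¹⁾ is finite on every solvable problem with integer data. Finkelstein ⁽²⁾ showed that, however the source rows are chosen, it can run forever on an unsolvable problem. He also gave a solvable problem, with $r+1$ nonbasic variables and coefficients bounded by $q$, that takes more than $q^{r-2}/r$ iterations. Long runs with Gomory's fractional cuts were constructed by Jeroslow and Kortanek ⁽³⁾ and recently by Lee ⁽⁴⁾. These are all worst-case constructions.

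Here we fix the constraints and ask whether the algorithm can be bad for *typical* costs. We construct systems on which the number of iterations is governed by the arithmetic of the costs (Theorems 1 and 2). Within a linear family of objectives, most integer cost vectors give a long run, and almost every real one gives an infinite run that does not even converge to the optimal value. Numbering the nonnegativity constraints first does not prevent divergence (Theorem 3). For a statement about almost all costs, some restriction on the family of objectives is necessary (Theorem 4). Unlike the results of ⁽²⁾, ours concern one rule for choosing the source row. Lee ⁽⁴⁾ leaves open whether fractional methods of his type can be made finite for irrational objectives, and we do not settle that question.

Two devices come from ⁽²⁾: a periodic run on an unsolvable system, and an expensive extra column that makes the system solvable. Backman and Huynh ⁽⁵⁾ obtained robust nontermination of the Ford–Fulkerson method by choosing augmenting paths that imitate the Euclidean algorithm. This is the closest earlier idea known to us; in our problem every step is forced. The operation on graphs in §6 resembles Rauzy induction ⁽⁶⁾.

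**2.** We write a simplex tableau as
$$x=\xi+\sum_{j=1}^r t_jv_j,\qquad x=(x_0,x_1,\dots,x_n).$$
The *cost* $f=-x_0$ is minimized, and $x_1,\dots,x_n$ must be nonnegative integers. The columns $v_j$ are the negatives of those in ⁽²⁾. Rows $1,\dots,n$ are integer, while row $0$ may be real. The initial nonbasic variables $t_j$ occur among $x_1,\dots,x_n$. Their rows are the *sign rows*, and unless otherwise stated they are numbered last, as in the examples of ⁽²⁾.

Let $\prec$ be the lexicographic order. The tableau is *l-normal* if $v_j\prec0$ for every $j$. The cost of column $j$ is $-v_{0j}$, and column $j$ is *cheaper* than column $j'$ if $v_j\succ v_{j'}$.

An iteration starts from an l-normal tableau. The source row is the least $k\ge1$ with $\xi_k<0$; if there is none, $\xi$ is optimal. Let $J=\{j: v_{kj}>0\}$. If $J$ is empty, the problem is unsolvable. Otherwise the *pivot* $l$ is the cheapest column of $J$. Put $\mu_l=1$, and for the other $j\in J$ let $\mu_j\in\{1,2,\dots,\infty\}$ be the supremum of the integers $\mu$ with $v_j-\mu v_l\prec0$. With $\lambda=\max_{j\in J}v_{kj}/\mu_j$, the new tableau is given by
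$$\xi\leftarrow\xi+\lceil-\xi_k/\lambda\rceil v_l,\qquad v_j\leftarrow v_j-\lceil v_{kj}/\lambda\rceil v_l\quad(j\ne l).\tag{1}$$
It is again l-normal. Multiplying row $0$ by a positive number does not affect the run. Hence, by Gomory's theorem ⁽¹⁾, the run on a solvable problem is finite whenever the initial costs are proportional to integers.

Call an iteration *simple* if
$$\xi_k=-1,\qquad -v_{kl}<v_{kj}\le v_{kl}\quad\text{for all }j.\tag{2}$$
Then $\lambda=v_{kl}$. By (1), a simple iteration adds $v_l$ to $\xi$, subtracts $v_l$ once from every other column of $J$, and changes nothing else.

**3.** Let $I(T)$ denote the number of iterations on problem $T$. Throughout, $d\ge2$, the vector $c=(c_1,\dots,c_d)$ is positive, and
$$S=c_1+\dots+c_d,\qquad M=2d+2.$$
Call $c$ *commensurable* if all ratios $c_i/c_j$ are rational. In that case $c_1\mathbb Z+\dots+c_d\mathbb Z=g\mathbb Z$ for some $g>0$, and we put $H(c)=S/g$. For an integer vector, $g$ is the greatest common divisor.

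**4. Theorem 1.** *There is a system of $2d+2$ inequalities in $3d+2$ nonnegative integer variables, among them $y_1,\dots,y_d,z$, with coefficients and constant terms in $\{-1,0,1,2\}$, that has the following property. Let $\gamma>S$, and let $T(c,\gamma)$ be the problem of minimizing $f=\sum c_iy_i+\gamma z$ on this system. Its initial tableau is l-normal, its optimal value is $\gamma$, and the algorithm of §2 behaves as follows.*

*(a) If $c$ is not commensurable, the run is infinite and $f\le S$ throughout.*

*(b) If $c$ is commensurable, then*
$$M(\gamma-S)/g<I(T(c,\gamma))\le M\lceil\gamma/g\rceil.\tag{3}$$

Thus the run is infinite after almost every small perturbation of the nonzero costs, that is, a zero-preserving perturbation of the objective in the sense of ⁽⁷⁾.

**Theorem 2 (main).** *There is a solvable system of $2d+8$ inequalities in $3d+8$ nonnegative integer variables, among them $y_1,\dots,y_d,z,w$, with coefficients and constant terms in $\{-1,0,1,2\}$, that has the following property. Let $T'(c)$ be the problem of minimizing $\sum c_i(y_i+2z+w)$ on this system. For every positive $c$ its initial tableau is l-normal, and the algorithm of §2 is finite if and only if $c$ is commensurable. In that case*
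$$I(T'(c))\ge3\cdot2^{H(c)},\tag{4}$$
*and the number $2^{H(c)}$ occurs in a constraint row of some tableau.*

**5.** We describe the system of Theorem 1 by a directed graph.

**Problem $T(c,\gamma)$.** The vertices are $a_0,b_0,\dots,a_d,b_d$ and $\omega$. Each arc $e$, with tail $e^-$ and head $e^+$, carries a variable $t_e$. The arcs are:

- the *links* $a_i\to b_i$, of cost $0$, for $0\le i\le d$;
- the arcs $b_0\to a_i$, of cost $c_i$, with variables $y_i$, for $1\le i\le d$;
- the arcs $b_i\to a_0$, of cost $0$, with variables $\bar y_i$, for $1\le i\le d$;
- the *exit* $b_0\to\omega$, of cost $\gamma$, with variable $z$.

For $0\le i\le d$ define two functions on the vertices:

| | $a_i$ | $b_i$ | $\omega$ | other vertices |
|---|---|---|---|---|
| $B_i$ | 0 | −1 | 1 | 1 |
| $A_i$ | −1 | 1 | 1 | 0 |

Let $\varphi_1,\dots,\varphi_M$ be $B_0,A_0,B_1,A_1,\dots,B_d,A_d$, in this order. The constraints are
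$$x_k=\varphi_k(b_0)+\sum_e\bigl(\varphi_k(e^+)-\varphi_k(e^-)\bigr)t_e\ge0,\qquad 1\le k\le M.\tag{5}$$
For $d=2$ the tableau, without its sign rows, is as follows.

| | $\xi$ | $b_0a_1$ | $b_0a_2$ | $a_0b_0$ | $a_1b_1$ | $a_2b_2$ | $b_1a_0$ | $b_2a_0$ | $b_0\omega$ |
|---|---|---|---|---|---|---|---|---|---|
| $x_0$ | 0 | $-c_1$ | $-c_2$ | 0 | 0 | 0 | 0 | 0 | $-\gamma$ |
| $B_0$ | −1 | 2 | 2 | −1 | 0 | 0 | −1 | −1 | 2 |
| $A_0$ | 1 | −1 | −1 | 2 | 0 | 0 | −1 | −1 | 0 |
| $B_1$ | 1 | −1 | 0 | 0 | −1 | 0 | 2 | 0 | 0 |
| $A_1$ | 0 | −1 | 0 | 0 | 2 | 0 | −1 | 0 | 1 |
| $B_2$ | 1 | 0 | −1 | 0 | 0 | −1 | 0 | 2 | 0 |
| $A_2$ | 0 | 0 | −1 | 0 | 0 | 2 | 0 | −1 | 1 |

The first nonzero entry of the link $a_i\to b_i$ is $-1$, in row $B_i$. That of $b_i\to a_0$ is $-1$, in row $B_0$. So the tableau is l-normal.

Let $X^*$ be the point with $z=1$ and all other $t_e=0$. It has $x_1=\dots=x_M=1$, so it is feasible, and its cost is $\gamma$. Suppose a feasible integer point had $z=0$. For $i\ge1$, twice row $B_i$ plus row $A_i$ gives $2-3y_i+3\bar y_i\ge0$, whence $y_i\le\bar y_i$. For $i=0$ the same combination gives $3\sum(y_i-\bar y_i)\ge1$, a contradiction. Hence $X^*$ is optimal.

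**6.** Theorem 1 follows from three lemmas. The first shows that each tableau of the run is again described by a graph. From now on $f=-\xi_0$ denotes the current cost.

**Lemma 1.** *Until the exit has been a pivot, one can assign to each tableau a marked vertex $p\ne\omega$, and to each of its columns a tail and a head, so that:*

*(i) $\xi_k=\varphi_k(p)$ and $v_{ke}=\varphi_k(e^+)-\varphi_k(e^-)$ for $1\le k\le M$;*

*(ii) all heads, and the tails of the links, are the original ones, and the exit has tail $p$;*

*(iii) the graph $G$ formed by the arcs other than loops and the exit is strongly connected on the $M$ vertices $a_i,b_i$; it has no arc $b_i\to a_i$; and exactly one of its arcs leaves each vertex other than $p$.*

*The iteration performed on such a tableau is simple, and $J$ consists of the non-loop arcs leaving $p$. If $p=a_i$, the pivot is the link. The exit has positive cost.*

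*Proof.* Initially (i)–(iii) hold with $p=b_0$. Assume that they hold for the current tableau. Loops vanish in rows $1,\dots,M$, and we disregard them. Every $\varphi_k$ attains its maximum at $\omega$, so the entries of the exit in these rows are nonnegative, and they are not all zero. By l-normality the exit has positive cost.

Exactly one of $\xi_1,\dots,\xi_M$ is negative, and it equals $-1$. It lies in row $B_i$ if $p=b_i$, and in row $A_i$ if $p=a_i$. In both cases the link is the only arc entering $b_i$.

Let $p=b_i$. Then the link is also the only arc leaving $a_i$. The arcs leaving $b_i$ end outside $\{a_i,b_i\}$, so they have entry $2$ in row $B_i$. The link and the arcs entering $a_i$ have entry $-1$, and all other arcs have entry $0$. Thus $J$ is as stated and (2) holds.

Let $p=a_i$. In row $A_i$ the link and the exit have entry $2$, and the other arcs leaving $a_i$ have entry $1$. The arcs entering $a_i$ and the arc leaving $b_i$ have entry $-1$, and the rest have entry $0$. It remains to show that the link, whose cost is $0$, is the cheapest arc of $J$. Its only possible competitor is an arc $a_i\to a_j$ of cost $0$. If $j>i$, the first nonzero entry of that arc would be $+1$, in row $B_i$, contrary to l-normality. If $j<i$, it is $-1$, in row $B_j$, whereas the link vanishes in all rows before $B_i$. So the link is cheaper, and (2) holds.

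Now let the pivot be $p\to p'$ with $p'\ne\omega$. The simple iteration moves the mark to $p'$ and replaces every other arc $p\to p''$ of $J$ by $p'\to p''$. This preserves (i) and (ii), and leaves just one non-loop arc out of $p$. Strong connectivity is preserved, because $p''$ is still reached from $p$ through $p'$. Finally, if $p'=b_i$, then $p=a_i$ and $p''\ne a_i$, so no arc $b_i\to a_i$ is created. ∎

Every pivot before the exit is added to $\xi$ and subtracted from the exit column $v_z$. Hence
$$\xi+v_z=X^*,\tag{6}$$
and the cost of the exit is $\gamma-f$. The run therefore ends exactly when the exit is the pivot.

**Lemma 2.** *If $G$ is a single cycle, then $c$ is commensurable and the total cost of the cycle is $g$.*

*Proof.* A loop arises only from two arcs with a common head, and only $a_0$ is the head of more than one arc. The arcs with head $a_0$ start with cost $0$. Costs never increase and remain nonnegative, so all loops have cost $0$.

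To each arc other than the exit assign the pair (cost, $e^+-e^-$), where the second component is a formal difference of vertices. An iteration subtracts one of these pairs from some of the others, so the group $\Gamma$ that they generate does not change. Neither does $\Lambda=\{\alpha:(\alpha,0)\in\Gamma\}$.

Initially $\Lambda=\sum c_i\mathbb Z$, since the costs of all these arcs lie in this group and the cycle $b_0\to a_i\to b_i\to a_0\to b_0$ costs $c_i$. If $G$ is a cycle, an integer combination of pairs with zero second component has equal coefficients on all arcs of $G$. Since loops cost nothing, $\Lambda$ is then generated by the cost of $G$. ∎

**Lemma 3.** *Let $\sigma$ be the total cost of the arcs of $G$. Up to and including the first tableau, if any, in which $G$ is a cycle, we have $f+\sigma\le S$, and the exit is not the pivot.*

*Proof.* Initially $f=0$ and $\sigma=S$. If $f+\sigma\le S$, the exit costs $\gamma-f>\sigma$, so the pivot is an arc of $G$. If $G$ is not a cycle, then by (iii) at least two of its arcs leave $p$. The iteration then raises $f$ by the cost of the pivot and lowers $\sigma$ by at least that amount. ∎

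*Proof of Theorem 1.* If $c$ is not commensurable, then $G$ is never a cycle by Lemma 2, and Lemma 3 gives (a).

Let $c$ be commensurable. Each iteration strictly decreases $(\xi_0,\dots,\xi_M)$ lexicographically, so no pair $(f,p)$ occurs twice. Before each iteration $f$ is a multiple of $g$, and $0\le f<\gamma$ because the exit has positive cost. This gives the upper bound in (3).

The run is thus finite, so by Lemma 3 the graph $G$ becomes a cycle. At that moment $\sigma=g$, and the exit costs at least $\gamma-S+g$. Suppose $L$ iterations remain. The first $L-1$ pivots are consecutive arcs of the cycle, which no longer changes. In the last iteration the exit costs no more than the next arc. So $L$ consecutive arcs have total cost at least $\gamma-S+g$. Their total cost is at most $\lceil L/M\rceil g<(L/M+1)g$, which gives the lower bound. ∎

Until two costs tie, the mark returns to $b_0$ every four iterations, and each such circuit subtracts the smallest of the current costs $c_i$ from the others. For $d=2$ this is the Euclidean algorithm.

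**7.** For commensurable $c$ and $\gamma=2S$, the run above reduces the cost of the exit to $g$. We use this column to drive a counter.

**Problem $T'(c)$.** Take $T(c,2S)$. Add variables $u_1,\dots,u_5$ of cost $0$ and a variable $w$ of cost $S$, none of which occurs in (5). After rows (5), and before the sign rows, insert the six constraints below. Among the old variables only $z$ occurs in them.

| | $\xi$ | $z$ | $u_1$ | $u_2$ | $u_3$ | $u_4$ | $u_5$ | $w$ |
|---|---|---|---|---|---|---|---|---|
| $R_0$ | −1 | 2 | −1 | 0 | 0 | 0 | 0 | 0 |
| $R_1$ | 1 | 0 | 2 | −1 | −1 | 0 | 0 | 0 |
| $R_2$ | −1 | 2 | −1 | 2 | −1 | −1 | −1 | 0 |
| $R_3$ | 0 | 0 | −1 | −1 | 2 | 0 | 0 | 0 |
| $R_4$ | 0 | −1 | 0 | 0 | 0 | 2 | −1 | 1 |
| $R_5$ | 1 | −1 | 0 | 0 | 0 | −1 | 2 | 0 |

The block in rows $R_1,R_2,R_3$ and columns $u_1,u_2,u_3$ is the matrix of the unsolvable example of ⁽²⁾ for $r=3$, $q=2$. The tableau is l-normal. The point with $z=w=1$ and the other initial nonbasic variables zero is feasible.

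*Proof of Theorem 2.* The arguments of §6 use only rows $0,\dots,M$ and l-normality. They therefore describe the run up to the first pivot on the exit. Before that pivot the new rows and the new columns do not change. In particular, the run is infinite if $c$ is not commensurable. If $c$ is commensurable, it is finite by Gomory's theorem, and it remains to prove the lower bounds. Put $H=H(c)$.

When the exit first becomes the pivot, $G$ is a cycle. The cost of the exit is positive, is a multiple of $g$, and is at most the cost of an arc of the cycle. So it equals $g$. This iteration sets $\xi_1=\dots=\xi_M=1$ and subtracts $v_z$ from exactly one other column, which we call $e$. In rows $R_0,\dots,R_5$ we then have
$$\xi=(1,1,1,0,-1,0),\qquad v_e=(-2,0,-2,0,1,1),$$
$$\xi+v_w=(1,1,1,0,0,0).\tag{7}$$
The old columns other than $z$ and $e$ vanish in these rows.

We claim that the run continues with rounds $j=1,\dots,H$ of simple iterations, given by the next table with $m=2^j$. Vectors are shown in rows $R_0,\dots,R_5$ before the iteration. Line 6 is claimed only for $j<H$.

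| line | $\xi$ | $v_z$ | source | pivot |
|---|---|---|---|---|
| 1 | $(m-1,1,1,0,-1,0)$ | $(m,0,2,0,-1,-1)$ | $R_4$ | $u_4$ |
| 2 | $(m-1,1,0,0,1,-1)$ | $(m,0,2,0,-1,-1)$ | $R_5$ | $u_5$ |
| 3 | $(\nu,1,-1,0,0,1)$ | $(h,0,2,0,-1,-1)$ | $R_2$ | $u_2$ |
| 4 | $(\nu,0,1,-1,0,1)$ | $(h,1,0,1,-1,-1)$ | $R_3$ | $u_3$ |
| 5 | $(\nu,-1,0,1,0,1)$ | $(h,2,1,-1,-1,-1)$ | $R_1$ | $u_1$ |
| 6 | $(-1,1,-1,0,0,1)$ | $(2m,0,2,0,-1,-1)$ | $R_0$ | $z$ |

Lines 3–5 are performed $m$ times, with $(\nu,h)=(m-1,m),(m-2,m+1),\dots,(0,2m-1)$. A simple iteration with the indicated pivot leads from each line to its successor, and from line 6 to line 1 with $m$ doubled. We check by induction that the source rows and pivots are correct and that (2) holds.

1. The listed pivots are nonnegative in rows $1,\dots,M$. These rows of $\xi$ therefore stay positive, and the source rows are as shown.
2. The columns $u_i$ never change, because outside the pivot their entries in a source row are $0$ or $-1$. They have cost $0$, so the cost of $z$ stays $g$.
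3. By (7), the entry of $w$ in the source row is $1$ or $2$. So each pivot is subtracted from $v_w$, and (7) persists. During round $j$ the cost of $w$ is $(H-j+1)g>0$.
4. In lines 1 and 2 of the first round, column $e$ has source entries $1$ and $2$ respectively. It is nonzero in rows $0,\dots,M$, where $u_4$ and $u_5$ vanish, so these two columns are cheaper. After these lines $v_e=(-2,0,0,0,0,0)$. Since the pivot entry in row $R_0$ is $2m\ge4$, column $e$ satisfies (2) from then on and never again belongs to $J$.

In lines 1–5, therefore, the indicated $u_i$ is the cheapest column of $J$. Its source entry is $2$, and all source entries lie between $-1$ and $2$. In line 6 we have $J=\{z,w\}$. For $j<H$ the cost of $w$ is at least $2g$, so the pivot is $z$, and (2) holds again. This proves the claim.

In round $H$ the entry $m=2^H$ is present, and lines 3–5 take $3\cdot2^H$ iterations. ∎

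**8. Corollary.** *Let $\varepsilon>0$. For all but at most a proportion $d\varepsilon^{d-1}$ of the vectors $c\in\{1,\dots,q\}^d$, we have $I(T'(c))>2^{\varepsilon q}$.*

*Proof.* If $H(c)\le\varepsilon q$, the largest entry $m$ of $c/g$ is at most $\varepsilon q$. There are at most $dm^{d-1}$ positive integer vectors with largest entry $m$, and each has at most $q/m$ integer multiples in the cube. Summing over $m$ gives at most $dq(\varepsilon q)^{d-1}$ exceptions. For the other vectors apply (4). ∎

For example, let $d=2$. The eight-variable problem $T(c,200)$ takes at most 24 iterations for $c=(50,50)$, more than 600 for $c=(49,51)$, and infinitely many for $c=(50,35\sqrt2)$. The problem $T'(49,51)$ has 14 variables and 12 inequalities and takes more than $10^{30}$ iterations. These statements remain true for 0–1 variables if the upper bounds are appended as the last rows. Indeed, those rows are never chosen in the iterations described, and they hold at the feasible points exhibited.

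**9.** One might suspect that the divergence is caused by the zero costs or by the position of the sign rows. Neither is needed.

**Theorem 3.** *There is a solvable problem with integer constraints, with the sign rows numbered first, and with a positive real cost on every initial nonbasic variable, on which the algorithm of §2 is infinite.*

*Proof.* Take $T(c,\gamma)$ as in Theorem 1(a). Let $\rho_i(t)$ be the affine form of row $i$ of (5), let $\rho_{ie}$ be its coefficients, and let $c_e$ be the cost of arc $e$. Then $\rho_1(0)=-1$ and $\rho_i(0)\ge0$ for $i>1$. For $1\le i\le M$ introduce nonbasic variables $s_i,s_i'$ and constraints
$$\eta_i=s_i+s_i'-\rho_i(t)-2\ge0,\qquad\theta_i=\rho_i(t)-s_i\ge0,$$
which replace (5). Order the rows as $s_1,\dots,s_M$, then the $s_i'$ and the $t_e$, then $\eta_M,\theta_M,\dots,\eta_1,\theta_1$. With $\kappa_i=4^{-i}\min(c_1,\dots,c_d)$, minimize
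$$\sum_ec_et_e+\sum_i\kappa_i(2\eta_i+\theta_i).$$
A feasible point is given by $z=1$, the other $t_e=0$, $s_i=1$ and $s_i'=2$.

Consider the initial tableau and those obtained by successively exchanging $s_M$ for $\eta_M$, $s_M'$ for $\theta_M$, $s_{M-1}$ for $\eta_{M-1}$, and so on. Since
$$2\eta_i+\theta_i=s_i+2s_i'-\rho_i(t)-4=\eta_i+s_i'-2,$$
all columns other than the $t_e$ have positive cost in each of them.

Suppose that, among the $s_i$, exactly $s_1,\dots,s_h$ are still nonbasic. Column $t_e$ then has cost $c_e-\sum_{i\le h}\kappa_i\rho_{ie}$. Its entry in row $s_i$ is $0$ for $i\le h$ and $\rho_{ie}$ for $i>h$. If $c_e>0$, its cost is positive because $|\rho_{ie}|\le2$. If $c_e=0$, the first nonzero $\rho_{ie}$ equals $-1$. When its index is at most $h$, the cost is positive because $\kappa_i>2\sum_{j>i}\kappa_j$. Otherwise this $-1$ is the first nonzero entry of the column. So all these tableaux are l-normal, and the initial costs are positive.

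In each exchange, the variable that becomes nonbasic is the first negative one: it is $\eta_i=-\rho_i(0)-2$, and then $\theta_i=-2$. The pivot entry is $1$. The l-normality of the next tableau gives $v_j-v_{kj}v_l\prec0$ for $j\in J\setminus\{l\}$. Hence $l$ is the cheapest column of $J$ and $\lambda=1$. These exchanges are therefore the first $2M$ iterations of the algorithm.

After them the first $M$ rows read $s_i=\rho_i(t)-\theta_i$, and column $t_e$ has cost $c_e$. In these rows the columns $\eta_i,\theta_i$ have only the entries $0$ and $-1$, so they take no part in the simple iterations of Lemma 1. The run continues as in Theorem 1(a). ∎

**10.** In Theorems 1 and 2 the objectives lie in a proper subspace of the space of all costs. No system is bad for almost all costs in an open subset of the whole space.

**Theorem 4.** *Fix a solvable system of integer constraints with $r$ nonbasic variables and any numbering of the rows. Every nonempty open cone of positive cost vectors in $\mathbb R^r$ contains a nonempty open cone on which the number of iterations of the algorithm of §2 is finite and constant.*

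*Proof.* Choose a rational cost vector in the given cone. Its run is finite. Since $\lambda\ge v_{kl}\ge1$, the value of $\lambda$ depends only on the numbers $\min(\mu_j,v_{kj})$. The run is therefore determined by the lexicographic signs of finitely many nonzero integer combinations of the initial columns.

Replace the objective $x_0$ by $x_0+\varepsilon x_1+\dots+\varepsilon^nx_n$. For small $\varepsilon>0$ the new cost vector still lies in the cone. Each of the finitely many combinations now has a nonzero entry in row $0$, whose sign is its former lexicographic sign. These strict homogeneous inequalities define a nonempty open subcone, and on it the algorithm makes the same iterations. ∎

Thus, for fixed constraints, the positive costs that give an infinite run are nowhere dense in $\mathbb R^r$. We do not know whether they can have positive $r$-dimensional measure. Nor do we know whether some other rule for choosing the source row is finite on all solvable problems with real costs.
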